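# Norm-free training of alternating projection neural networks in random order

Claude

*Autonomous unpublished manuscript*

**Abstract**

An alternating projection neural network (APNN) can be trained without norms or division by adding error outer products with a growing gain. We determine how fast this rule can learn when its inputs arrive in random order. Geometric gains, which give exponential convergence when the library is presented in order, diverge with probability one. For a library of $N$ vectors, we find a sharp threshold for the number of presentations needed to guarantee a given accuracy. For a fixed source with arbitrarily slight amplitude noise, we find the best error exponent over all predetermined nonnegative gains. After $t$ presentations, this exponent is asymptotic to an explicit multiple of $t\ln\ln t/\ln t$ for a finite library. It is asymptotic to $t(\ln\ln t)^2/(4\ln t)$ when the input directions have a bounded density, and no source does better. Neither exponent depends on the conditioning of the data.

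*Keywords.* Associative memories; Gram–Schmidt training; logistic map; gain schedules; random sampling.

## 1. Introduction

The *alternating projection neural network* (APNN) stores a library of vectors by making its interconnect matrix the projection onto their span [1]. Gram–Schmidt training builds this matrix exactly, but divides by the squared norm of an error vector. Oh, Marks and Sarr [2, Section 3.3.2] replaced the division by a gain that is fixed in advance and grows by a factor $\beta\in(1,4]$ at each step. Each library vector is repeated until it has been learned. The fraction $y$ of its error that is removed in one step follows the logistic map $y\mapsto\beta y(1-y)$, and the error falls exponentially for every library.

A network that learns from a stream cannot choose the order of its inputs. To see why this matters, take two orthogonal library vectors and $\beta=2$. While the first is repeated, its value of $y$ settles at $\frac12$. While the second is presented, that value doubles at each step. After two absences it is near $2$, so the next presentation reverses the sign of the error. Every later presentation makes the error larger. The gain must grow if the network is to learn quickly, but it must also survive the longest absence that chance produces.

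In this paper, we ask how fast the rule can learn from independent random inputs when the gains are chosen as well as possible. We first find the training time as a function of library size and accuracy. For a large library and moderate accuracy, it is asymptotically a whole multiple of $N\ln N$. We then find the optimal error exponent for a general source. It falls just short of exponential convergence, and is determined by the probability that an input lies near a hyperplane. In both cases the upper and lower bounds agree in their leading constants.

## 2. Preliminaries

### 2.1. The training rule

Let $\vec x_0,\vec x_1,\dots$ be the inputs, scaled so that $\|\vec x_s\|\le1$. Starting from $\underline T_0=\underline 0$, the interconnect matrix is updated by

$$\vec e_s=\vec x_s-\underline T_s\vec x_s,\qquad \underline T_{s+1}=\underline T_s+\gamma_s\,\vec e_s\vec e_s^{\,T}.\tag{1}$$

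A *schedule* is a deterministic sequence of gains $\gamma_s\ge0$. It need not be monotone. It may depend on the total number of steps, $t$, and on the distribution of the inputs.

Let $V$ be the span of the possible inputs, $d$ its dimension, and $\underline\Pi$ the projection onto it. The matrix $\underline T_s$ is symmetric and vanishes on $V^\perp$. We write $\underline S_s$ for the restriction of $\underline I-\underline T_s$ to $V$, so that $\|\underline T_s-\underline\Pi\|=\|\underline S_s\|$. Define

$$y_s=\gamma_s\,\vec x_s^{\,T}\underline S_s\vec x_s .$$

From (1),

$$\underline S_{s+1}\preceq\underline S_s,\qquad \vec x_s^{\,T}\underline S_{s+1}\vec x_s=(1-y_s)\,\vec x_s^{\,T}\underline S_s\vec x_s .\tag{2}$$

If $\underline S_s\succeq\underline0$ and $y_s\le1$, Schwarz's inequality gives $\underline S_{s+1}\succeq\underline0$, as in [2, Lemma C.2]. If $y_s>1$, a negative eigenvalue appears, and by (2) it is never removed.

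Let $\tau$ be the first $s$ with $y_s\ge1$, or $\infty$ if there is none. For $s\le\tau$, the Sherman–Morrison formula shows that $\underline S_s$ is positive definite, with inverse

$$\underline H_s=\underline I+\sum_{r<s}\frac{\gamma_r}{1-y_r}\,\vec x_r\vec x_r^{\,T}.\tag{3}$$

For every unit vector $\vec v\in V$, Schwarz's inequality then gives

$$y_s\ge\frac{\gamma_s(\vec v^{\,T}\vec x_s)^2}{\vec v^{\,T}\underline H_s\vec v}.\tag{4}$$

### 2.2. Training in passes

We say that a library $\vec f_1,\dots,\vec f_N$ has been learned to accuracy $\delta$ if $\|\vec f_n-\underline T_t\vec f_n\|\le\delta$ for every $n$. Put $K=2\ln(1/\delta)$.

The argument of [2] extends to passes in which each vector appears once, in any order. Use the gain $\gamma=4^j$ in pass $j=0,1,\dots$, and let $a_n=\vec f_n^{\,T}\underline S\vec f_n$. If every $a_n\le1/\gamma$ at the start of a pass, then $y_s\le 1$ throughout it. Since $a(1-\gamma a)\le1/(4\gamma)$, every $a_n\le1/(4\gamma)$ at its end. Also $\|\underline S\vec f_n\|^2\le a_n$. Accuracy $\delta$ is therefore reached within

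$$N\lceil K/\ln4\rceil\tag{5}$$

steps. We will compare random order with this count.

### 2.3. Relation to other methods

Forming a projection from outer products of errors goes back to the continuous-time novelty filter of Kohonen and Oja [3]. Predetermined scalings have been optimized for Newton's matrix iterations [4, 5], but those iterations use the whole data matrix at every step.

Randomized Kaczmarz iteration [6] and Tang's matrix Krasulina method [7] use one random input at a time and converge exponentially on noiseless data, the latter locally. Both use normalization, and their guaranteed exponents are proportional to the smallest nonzero eigenvalue of the data covariance. The exponents below contain no such factor.

For decreasing gains, Massé and Ollivier [8] prove convergence for a wider range of schedules under reshuffling than under independent sampling. We know of no earlier analysis of (1) with growing gains and random inputs.

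## 3. Training from a library in random order

### 3.1. Geometric gains

The failure described in the Introduction cannot be cured by a smaller fixed $\beta$.

**Lemma 1.** *Draw the inputs independently, with fixed positive probabilities, from a finite library with $d\ge2$. Let $\gamma_s=\gamma\beta^s$ with $\beta>1$. For all but countably many $\gamma>0$, $\|\underline T_s\|\to\infty$ with probability one.*

The proof is in Appendix A.

### 3.2. The effects of library size and accuracy on training time

Let each input be $\vec f_n$, with $n$ drawn independently and uniformly from $\{1,\dots,N\}$, where $N\ge2$. The guarantee (5) holds for all libraries at once. Accordingly, define

$$E_t=\sup\ \max_n\|\vec f_n-\underline T_t\vec f_n\|,$$

where the supremum is over all libraries of $N$ vectors of norm at most one, in a network of at least $N$ neurons. Thus $E_t$ depends only on the schedule and the indices drawn. Let

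$$\Lambda=\ln(NK),\qquad\kappa=\frac{K}{\ln\Lambda},\qquad c_N=\ln\frac N{N-1},\qquad t^*=\frac{\lceil\kappa\rceil\,\Lambda}{c_N}.$$

**Theorem 1.** *Fix $0<\varepsilon<1$. Let $N$ and $\delta$ vary so that $\Lambda\to\infty$, and so that $\kappa$ tends either to infinity or to a positive number that is not an integer.*

1. *If $t\ge(1+\varepsilon)t^*$, there are schedules for which $\Pr(E_t\le\delta)\to1$.*
2. *If $t\le(1-\varepsilon)t^*$, then $\Pr(E_t\le\delta)\to0$, uniformly over all schedules.*
3. *If $t\le(1-\varepsilon)t^*$ and $\ln K=o(\ln N)$, then for each schedule there is a single library, chosen before the indices are drawn, whose probability of being learned to accuracy $\delta$ tends to zero.*

The proof is in Appendix B. The schedule in part 1 holds the gain constant for slightly more than $\Lambda/c_N$ steps, multiplies it by about $\Lambda/\ln^2\Lambda$, and repeats.

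For example, let $N\to\infty$ and $\delta^2=(\ln N)^{-a}$, where $a>0$ is not an integer. Then

$$t^*\sim\lceil a\rceil\,N\ln N .$$

Merely seeing every vector takes about $N\ln N$ steps [9]. Each such period reduces the squared error by a factor $(\ln N)^{1+o(1)}$, and a fraction of a period does not improve the power of $\ln N$.

When $\kappa\to\infty$, the time $t^*$ exceeds (5) by a factor of order

$$\frac{\ln(NK)}{\ln\ln(NK)} .$$

This factor is unbounded even for a library of two vectors.

## 4. Convergence rate for a given source

The worst library in part 2 of Theorem 1 may depend on the order drawn. In this section we fix the source, allow the schedule to be designed for it, and let $t\to\infty$.

### 4.1. Source modeling

Let the inputs be independent copies of a vector $\vec x$ whose support spans $V$. We assume that $d\ge2$ and that $b\le\|\vec x\|^2\le1$ for some $b>0$. Let $\vec u=\vec x/\|\vec x\|$. For unit vectors $\vec v\in V$, define

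$$\varphi_{\vec v}(z)=-\ln\Pr\big[(\vec v^{\,T}\vec u)^2\le e^{-z}\big],\qquad J(z)=\inf_{\vec v}\int_0^z\varphi_{\vec v}(\zeta)\,d\zeta .\tag{6}$$

The function $\varphi_{\vec v}$ is nondecreasing, is zero for $z\le0$, and may be infinite. A small value of $J$ means that the inputs often fall close to some hyperplane.

**Lemma 2.** *As $z\to\infty$:*

1. *$p_0z-O(1)\le J(z)\le z^2/4+z\ln5$ for some $p_0>0$.*
2. *$J(z+m)\sim J(z)$ whenever $m=O(\ln z)$.*
3. *If $\vec u$ takes finitely many values, then $J(z)=z\ln(1/q)+O(1)$, where $q$ is the largest probability of a proper subspace of $V$. If $\vec u$ has a bounded density on the unit sphere of $V$, then $J(z)=z^2/4+O(z)$.*
4. *An invertible linear transformation of the inputs changes $J(z)$ only by a factor $1+o(1)$.*

The proof is in Appendix C.

We call the source *diffuse* if, given $\vec u$, the variable $\|\vec x\|^2$ has a density bounded by a constant $D$. A library of images shown with slightly random contrast is diffuse.

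Inexact gains have the same effect. Suppose that each gain is multiplied by an independent copy of a variable $\nu\in[\frac12,1]$ with a bounded density. This is the exact rule (1) with input $\sqrt\nu\,\vec x$. The new source is diffuse and has the same $J$, however narrow the distribution of $\nu$.

### 4.2. The optimal exponent

Define

$$\psi(t)=\frac{t\,J(\ln\ln t)}{\ln t}.$$

**Theorem 2.** *Fix a source and $0<\varepsilon<1$, and let $t\to\infty$.*

1. *Let $\gamma_s=\beta^s/t$, where $\ln\beta=(1-\varepsilon)\psi(t)/t$. Then*
$$\Pr\big[\|\underline T_t-\underline\Pi\|\le t\,e^{-(1-\varepsilon)\psi(t)}\big]\to1 .$$
2. *If the source is diffuse, then, uniformly over all schedules,*
$$\Pr\big[\|\underline T_t-\underline\Pi\|\le e^{-(1+\varepsilon)\psi(t)}\big]\to0 .$$

The proof is in Appendix D. Part 1 uses the Laplace transform method familiar from small deviations of weighted sums [10, 11]. Part 2 averages over the levels that the gain must cross, and so needs no regularity of the schedule.

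Since $\ln t=o(\psi(t))$, the best error for a diffuse source is $\exp[-(1+o(1))\psi(t)]$. The geometric form of the gains in [2] is thus asymptotically optimal among all schedules, provided that $\beta$ approaches one at the stated rate.

Some hypothesis is needed in part 2. With exact arithmetic and $\gamma_s=1$, an orthonormal library is learned exactly once each vector has appeared.

### 4.3. Examples

Lemma 2 gives the following exponents.

| Input directions | $\psi(t)$ is asymptotic to |
|---|---|
| $N$ equally likely, linearly independent | $\ln\frac N{N-1}\cdot\frac{t\ln\ln t}{\ln t}$ |
| $N$ equally likely, in general position in $V$ | $\ln\frac N{d-1}\cdot\frac{t\ln\ln t}{\ln t}$ |
| Bounded density, any $d\ge2$ | $\frac14\cdot\frac{t(\ln\ln t)^2}{\ln t}$ |

The first row has the same constant $c_N$ as Theorem 1. By part 1 of Lemma 2, no source has a larger $\psi$ than the last row, asymptotically. In particular, no schedule converges exponentially on a diffuse source with $d\ge2$. By part 4, ill-conditioning does not affect the leading term of the exponent.

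## 5. Conclusion

We have determined the cost of random order for norm-free training of the APNN. Reshuffled passes retain exponential convergence, but independent sampling does not. The worst-case training time has a sharp threshold at $t^*$. For every diffuse source, the optimal error exponent is $tJ(\ln\ln t)/\ln t$, and geometric gains tuned to the training time attain it.

The results are asymptotic and concern nonnegative gains. We have not determined whether the restriction $\ln K=o(\ln N)$ can be removed from part 3 of Theorem 1.

## Appendices

### A. Proof of Lemma 1

Let $c=\min\{\frac12,(\beta-1)/3\}$. If $\tau=\infty$, then $\gamma_s\|\underline S_s\|\ge c$ infinitely often. This is clear if $y_s\ge\frac12$ infinitely often. Otherwise (3) gives $\|\underline H_s\|\le3\gamma_s/(\beta-1)$ for all large $s$, and $\|\underline S_s\|\ge1/\|\underline H_s\|$.

Consider a time $s\le\tau$ with $\gamma_s\|\underline S_s\|\ge c$. Write (3) as $\underline H_s=\underline I+\sum_nw_n\vec f_n\vec f_n^{\,T}$. Its smallest eigenvalue is at most $\gamma_s/c$. The library has finitely many spanning subsets, so there is a constant $C$ such that the vectors with $w_n>C\gamma_s$ do not span $V$. They lie in a hyperplane spanned by library vectors, whose unit normal satisfies

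$$\vec v^{\,T}\underline H_s\vec v\le(\gamma^{-1}+NC)\gamma_s .$$

Suppose that the next $m$ inputs lie in this hyperplane and that the following input, $\vec f$, does not. Either $\tau<s+m$, or (3) and (4) give

$$y_{s+m}\ge\frac{\beta^m(\vec v^{\,T}\vec f)^2}{\gamma^{-1}+NC}.$$

There are finitely many pairs $(\vec v,\vec f)$, so a fixed $m$ makes the right side exceed one. Since $d\ge2$, the hyperplane contains a library vector, and these inputs occur with probability bounded below.

On $\{\tau=\infty\}$, the conditional probability of $\{\tau<\infty\}$ given the past therefore does not tend to zero. By Lévy's zero–one law, $\tau<\infty$ almost surely.

For each finite input sequence, $y_s$ is a polynomial in $\gamma$ that vanishes at zero. Outside a countable set of $\gamma$, it follows that $y_\tau>1$. By (2), $a=\vec x_\tau^{\,T}\underline S_{\tau+1}\vec x_\tau<0$. This quadratic form never increases, and each later presentation of the same vector lowers it by at least $\gamma a^2$. There are almost surely infinitely many such presentations. □

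### B. Proof of Theorem 1

Put $\lambda=\ln\Lambda$ and $\alpha=\varepsilon/2$. Note that $c_N\ge1/N$. Inequalities are asserted for sufficiently large $\Lambda$.

#### B.1. Proof of part 1

Let

$$m=\lceil\Lambda/\lambda^2\rceil,\qquad k=\lceil K/\ln(m+1)\rceil,\qquad n_0=\lceil(1+\alpha)\Lambda/c_N\rceil .$$

The hypothesis on $\kappa$ gives $k\sim\lceil\kappa\rceil$. Hence $kn_0\le t$ and $k\le K$. Use $k$ stages of $n_0$ steps, with gain $\gamma=(m+1)^j$ in stage $j=0,\dots,k-1$. Use gain zero afterwards.

Suppose that each index is drawn at least $m$ times in each stage, and take any library. If every $a_n=\vec f_n^{\,T}\underline S\vec f_n$ is at most $1/\gamma$ when a stage starts, then $y_s\le1$ throughout it. By (2), a presentation of $\vec f_n$ either leaves $a_n=0$ or raises $1/a_n$ by at least $\gamma$. Other presentations do not increase $a_n$. The stage thus ends with $a_n\le1/[(m+1)\gamma]$. By induction, $E_t^2\le(m+1)^{-k}\le\delta^2$.

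A given index is drawn fewer than $m$ times in a given stage with probability

$$e^{-c_Nn_0}\sum_{i<m}\binom{n_0}i(N-1)^{-i}\le e^{-(1+\alpha)\Lambda}\,m(4\Lambda)^m=e^{-(1+\alpha-o(1))\Lambda}.$$

There are $Nk\le e^\Lambda$ pairs of an index and a stage, so the union bound completes the proof. □

#### B.2. Proof of parts 2 and 3

Now let

$$R=\Lambda\lambda^2,\qquad\theta=N/\lambda,\qquad k=1+\Big\lfloor\frac{K-\ln5}{\ln R}\Big\rfloor,\qquad n_0=\frac{(1-\alpha)\Lambda}{c_N}.$$

Again $k\sim\lceil\kappa\rceil$. Since $(1-\alpha)^2>1-\varepsilon$, we have $t\le(1-\alpha)kn_0$.

*1. Test libraries.* For $0\le j<k$, let library $j$ consist of $N$ orthogonal vectors of squared norm $R^{-j}\ge5\delta^2$. Then $\underline S\vec f_n=\xi_n\vec f_n$, with $\xi_n=1$ initially. Drawing $n$ at step $s$ lowers $\xi_n$ by $\gamma_sR^{-j}\xi_n^2$ and changes nothing else. The library fails to be learned if some $|\xi_n|\ge\frac12$ at time $t$.

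Call an index *$j$-fresh* at time $s$ if the gains with which it was drawn before step $s$ total at most $R^j/2$. Such an index has $\frac12\le\xi_n\le1$. Library $j$ therefore fails in either of two cases:

(i) Some index is $j$-fresh at time $t$.

(ii) A $j$-fresh index is drawn with a gain of at least $4R^j$. Its $\xi_n$ is at most $-\frac12$ from then on.

*2. Windows.* Let

$$M_j(s)=\sum_{r<s}\min(\gamma_rR^{-j},1).$$

At time $s$, at most $2M_j(s)$ indices are not $j$-fresh. For $j<k$, let $\sigma_j$ be the largest $s\le t$ with $M_j(s)\le\theta$, and let $\sigma_k=t$. These times are deterministic and nondecreasing in $j$.

Up to time $\sigma_j$, a fraction at least $1-2/\lambda$ of the indices is $j$-fresh. If some step $s\le\sigma_j$, $s<t$, has $\gamma_s\ge4R^j$, library $j$ fails with probability at least $1-2/\lambda$. Both parts then follow. We assume that this happens for no $j$.

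Call $j$ *short* if $\sigma_{j+1}-\sigma_j\le n_0$. At least $\alpha k$ values of $j$ are short. If $j$ is short and $\sigma_{j+1}<t$, then $M_{j+1}(\sigma_{j+1}+1)>\theta$. The steps with $\gamma_r<4R^j$ contribute to this sum at most

$$\frac4R\,[M_j(\sigma_j+1)+n_0]\le\frac{4(\theta+1+N\Lambda)}R\le\frac\theta2 .$$

At least $\theta/2$ steps in $(\sigma_j,\sigma_{j+1}]$ therefore have $\gamma_r\ge4R^j$. Mark them with the label $j$. No step receives two labels.

*3. Absent indices.* For each short $j$, choose $\lceil N/2\rceil$ indices that are $j$-fresh at time $\sigma_j$. Let $Z_j$ count those not drawn in the steps $\sigma_j\le r<\sigma_{j+1}$. By symmetry, the conditional law of $Z_j$ does not depend on earlier draws, so the $Z_j$ are independent. Absences of distinct indices are negatively correlated. Hence

$$\operatorname{Var}Z_j\le E[Z_j],\qquad E[Z_j]\ge\tfrac12Ne^{-(1-\alpha)\Lambda}.$$

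Let $Z$ be the sum of the $Z_j$, and let $\mu=E[Z]$. Since $k\ge K/(2\lambda)$, we have $\mu\ge\alpha e^{\alpha\Lambda}/(4\lambda)$. Chebyshev's inequality gives $\Pr(Z<\mu/2)\le4/\mu$.

*4. Failure.* At a step $s$ with label $j$, let $p_s$ be the fraction of indices that are $j$-fresh. This is the conditional probability of (ii) at that step, and $p_s\ge Z_j/N$.

Consider the process equal to $\exp(\sum p_s)$, summed over the marked steps so far, until (ii) occurs at a marked step, and equal to zero afterwards. It starts at one and is a supermartingale, because $(1-p)e^p\le1$.

If no test library fails, then (ii) never occurs, and (i) forces $Z_j=0$ whenever $\sigma_{j+1}=t$. In that case $\sum p_s\ge\theta Z/(2N)=Z/(2\lambda)$. By Markov's inequality,

$$\Pr(\text{no test library fails})\le\frac4\mu+e^{-\mu/(4\lambda)}\to0 .$$

This proves part 2.

For part 3, apply steps 3 and 4 to just one short $j$, which is determined by the schedule. Since $\ln N\sim\Lambda$, we still have $\mu\ge e^{(\alpha-o(1))\Lambda}$. Library $j$ alone then fails with probability tending to one. □

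### C. Proof of Lemma 2

*Part 1.* Let $2p_0$ be the smallest eigenvalue of $E[\vec u\vec u^{\,T}]$ on $V$. Since $(\vec v^{\,T}\vec u)^2\le1$,

$$\Pr[(\vec v^{\,T}\vec u)^2>p_0]\ge p_0\quad\text{for every unit }\vec v\in V.\tag{7}$$

Thus $\varphi_{\vec v}(z)\ge p_0$ for $z\ge\ln(1/p_0)$, which gives the lower bound.

For the upper bound, project $\vec u$ onto a fixed plane in $V$. Let $\omega\in[0,\pi)$ be the angle of the line through the projection, with $\omega=0$ if the projection vanishes. Let $\omega'$ be an independent copy, and take $\vec v=(-\sin\omega',\cos\omega')$ in this plane. Then $|\vec v^{\,T}\vec u|\le|\omega-\omega'|$.

For $\zeta\ge0$, divide $[0,\pi)$ into at most $5e^{\zeta/2}$ intervals of length at most $e^{-\zeta/2}$. Let $P_i$ be their probabilities under $\omega$. Averaging over $\omega'$ gives

$$E[\varphi_{\vec v}(\zeta)]\le-\sum_iP_i\ln P_i\le\zeta/2+\ln5 .$$

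Integration over $[0,z]$ gives the upper bound.

*Part 2.* It suffices to treat $m\ge0$. Let $M=z^{1/3}$ and $z_0=z-M$. Choose $\vec v$ with $\int_0^z\varphi_{\vec v}\le J(z)+1$. By monotonicity,

$$\int_0^{z_0}\varphi_{\vec v}+M\varphi_{\vec v}(z_0)\le J(z)+1 .\tag{8}$$

Put $\rho=e^{-z_0/2}$ and $\rho'=e^{-(z+m)/2}$. Complete $\vec v$ to an orthonormal basis of $V$ with vectors $\vec v_i$.

If $|\vec v^{\,T}\vec u|\le\rho$ and $z$ is large, then some $|\vec v_i^{\,T}\vec u|\ge1/(2\sqrt d)$. Hence $(\vec v+a\vec v_i)^T\vec u=0$ for some $|a|\le2\sqrt d\,\rho$. After $a$ is rounded toward zero to a multiple of $\rho'$, we have $|(\vec v+a\vec v_i)^T\vec u|\le\rho'$.

There are $O(\rho/\rho')$ such rounded vectors, each of norm at least one. By the pigeonhole principle, one of them has a normalization $\vec v\,'$ satisfying

$$\varphi_{\vec v'}(z+m)\le\varphi_{\vec v}(z_0)+O(M).$$

Also, $|\vec v\,'^{T}\vec u|\le|\vec v^{\,T}\vec u|+2\sqrt d\,\rho$ for all $\vec u$. With $c=2\ln(1+2\sqrt d)$, this gives $\varphi_{\vec v'}(\zeta-c)\le\varphi_{\vec v}(\zeta)$ for $\zeta\le z_0$. Splitting the integral of $\varphi_{\vec v'}$ at $z_0-c$ and using (8), we obtain

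$$\begin{aligned}J(z+m)&\le\int_0^{z_0}\varphi_{\vec v}+(M+m+c)\,[\varphi_{\vec v}(z_0)+O(M)]\\&\le\Big(1+\frac{m+c}M\Big)[J(z)+1]+O(M^2).\end{aligned}$$

By part 1, the right side is $(1+o(1))J(z)$. Since $J$ is nondecreasing, part 2 follows.

*Part 3.* In the finite case there are finitely many spanning sets of directions. There is therefore a $\rho>0$ such that, for every $\vec v$, the directions with $|\vec v^{\,T}\vec u|\le\rho$ do not span $V$. Thus $\varphi_{\vec v}(z)\ge\ln(1/q)$ for $z\ge2\ln(1/\rho)$. A normal to a subspace of probability $q$ has $\varphi_{\vec v}\le\ln(1/q)$ everywhere.

For a bounded density, $\Pr(|\vec v^{\,T}\vec u|\le\rho)=O(\rho)$ uniformly in $\vec v$. Hence $\varphi_{\vec v}(z)\ge z/2-O(1)$, and part 1 supplies the matching upper bound on $J$.

*Part 4.* Let $\underline A$ be the transformation, and let $\vec v\,'=\underline A^T\vec v/\|\underline A^T\vec v\|$. The map $\vec v\mapsto\vec v\,'$ is a bijection of the sphere. The quantities $|\vec v^{\,T}\underline A\vec u|/\|\underline A\vec u\|$ and $|\vec v\,'^T\vec u|$ agree within a constant factor. The new $J(z)$ therefore lies between $J(z-c)$ and $J(z+c)$ for some constant $c$, and part 2 applies. □

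### D. Proof of Theorem 2

Put $\ell=\ln\ln t$. Inequalities are asserted for sufficiently large $t$. All implied constants depend only on the source and $\varepsilon$.

#### D.1. Proof of part 1

Let $\eta=\ln\beta=(1-\varepsilon)J(\ell)/\ln t$ and $n=\lceil(\ln t)/\eta\rceil$. For $n\le s\le t$, define

$$\underline A_s=\sum_{k=1}^ne^{-\eta k}\,\vec u_{s-k}\vec u_{s-k}^{\,T}.$$

**Lemma D.1.** *With probability tending to one, $\underline A_s\succeq b^{-1}\underline I$ on $V$ for all $n\le s\le t$.*

**Proof.** Fix a unit vector $\vec v\in V$. Let

$$\theta=\frac{\ln t}{\ell},\qquad z_k=\ell-3\ln\ell-\eta k,\qquad \tilde\varphi=\min(\varphi_{\vec v},\ell^2/2).$$

Since $\theta e^{-\eta k}e^{-z_k}=\ell^2$,

$$E\big[\exp\{-\theta e^{-\eta k}(\vec v^{\,T}\vec u)^2\}\big]\le e^{-\varphi_{\vec v}(z_k)}+e^{-\ell^2}\le e^{-\tilde\varphi(z_k)}\big(1+e^{-\ell^2/2}\big).$$

Use this bound for the $k\ge1$ with $z_k\ge0$, and bound the other expectations by one. There are at most $\ell/\eta\le n$ such $k$. Since $\ell/\eta=O(e^\ell)$, the factors $1+e^{-\ell^2/2}$ have product $1+o(1)$. By monotonicity,

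$$\eta\sum_{k\ge1,\ z_k\ge0}\tilde\varphi(z_k)\ge\int_0^{z_1}\tilde\varphi\ge\min\{J(z_1-1),\ \ell^2/2\}.$$

The last inequality holds because either $\tilde\varphi=\varphi_{\vec v}$ on $[0,z_1-1]$, or $\tilde\varphi=\ell^2/2$ on $[z_1-1,z_1]$. By Lemma 2, the minimum is $(1-o(1))J(\ell)$.

Markov's inequality, applied to $\exp(-\theta\vec v^{\,T}\underline A_s\vec v)$, now gives

$$\Pr\big[\vec v^{\,T}\underline A_s\vec v\le1+b^{-1}\big]\le t^{-1/(1-\varepsilon)+o(1)}$$

uniformly in $\vec v$ and $s$.

The unit sphere has an $\eta/2$-net with at most $(1+4/\eta)^d=t^{o(1)}$ points. Since $\|\underline A_s\|\le1/\eta$, moving $\vec v$ to the net changes the quadratic form by at most one. The union bound over the net and over $s$ proves the lemma. □

On this event, we show by induction that $y_s<1$ for all $s<t$. If $s<n$, then $y_s\le\gamma_s<1$. If $s\ge n$, then (3) gives

$$\underline H_s\succeq\underline I+b\gamma_s\underline A_s\succeq(1+\gamma_s)\underline I ,$$

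so again $y_s<1$. The same bound at $s=t$ gives $\|\underline S_t\|\le te^{-\eta t}$. □

#### D.2. Proof of part 2

Given the past and $\vec u_s$, we have $y_s=c\|\vec x_s\|^2$ for a known number $c$. Let $0<a\le\frac12$. The inequality $|1-y_s|<a$ requires $c\ge\frac12$, and confines $\|\vec x_s\|^2$ to an interval of length at most $4a$. Thus

$$\Pr\big[\,|1-y_s|<a\ \big|\ \text{past},\vec u_s\big]\le4Da .\tag{9}$$

Let $\Omega$ be the event that $|1-y_s|\ge t^{-2}$ for all $s<t$. Its probability is at least $1-4D/t$. Define

$$g_s=\ln\max(1,\gamma_0,\dots,\gamma_s),\qquad g_{-1}=0,\qquad W=(1+\varepsilon)\psi(t).$$

On $\Omega$, (3) gives

$$\|\underline H_s\|\le2t^3e^{g_{s-1}}\qquad\text{for }s\le\min(\tau,t).\tag{10}$$

**Lemma D.2.** *Suppose that $g_s$ first reaches or exceeds $W$ at a step $t_1<t$. Then $\Pr(\tau>t_1)\to0$, uniformly over such schedules.*

**Proof.**

*1. Large jumps.* Suppose that $g_s-g_{s-1}>4\ln t$ for some $s\le t_1$. On $\Omega\cap\{\tau\ge s\}$, (10) gives $y_s\ge b\gamma_s/\|\underline H_s\|\ge bt/2>1$, and the lemma follows. We may therefore assume that all these increments are at most $4\ln t$.

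*2. Averaging over levels.* Let $z=\ell+4\ln\ell$. By Lemma 2, we can choose $\vec v$ with $\int_0^z\varphi_{\vec v}=(1+o(1))J(\ell)$.

For $0<w\le W$, let $s(w)$ be the first step with $g_s\ge w$. Then $s(w)\le t_1$ and $\gamma_{s(w)}\ge e^w$. With $r$ ranging over $0\le r<s(w)$, define

$$\Phi(w)=\sum_r\varphi_{\vec v}(z-w+g_r),$$

$$n_1(w)=\#\{r:g_r\ge w-6\ell\},\qquad n_2(w)=\#\{r:g_r\ge w-4\ln t\}.$$

A step $r$ contributes only when $w>g_r$. Its contributions to the integrals of these three functions over $w$ are therefore at most $\int_0^z\varphi_{\vec v}$, $6\ell$ and $4\ln t$. There are at most $t$ steps, so the averages over $(0,W]$ are respectively at most

$$\frac{(1+o(1))\ln t}{1+\varepsilon},\qquad O(\ln t),\qquad O\Big(\frac{\ln^2t}{\ell}\Big).$$

By Markov's inequality, a set of levels $w$ of measure at least $\varepsilon W/4$ satisfies

$$\Phi(w)\le(1-\varepsilon/4)\ln t,\qquad n_1(w)\le\ell\ln t,\qquad n_2(w)\le\ln^2t .\tag{11}$$

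From this set, select $t^{1-o(1)}$ levels that exceed $4\ln t$ and are at least $9\ln t$ apart. The *block* of a selected level $w$ consists of the consecutive steps counted by $n_2(w)$, followed by $s(w)$. Every step in it has $|g_r-w|\le4\ln t$, so the blocks are disjoint.

*3. An unfavorable run of inputs.* Write $X_r=(\vec v^{\,T}\vec u_r)^2$. Let $F_w$ be the event that $X_{s(w)}>p_0$ and that every earlier step $r$ of the block satisfies

$$X_r\le e^{w-z-g_r},\qquad|1-y_r|\ge\begin{cases}\ell^{-2},&g_r\ge w-6\ell,\\ e^{-3\ell},&g_r<w-6\ell.\end{cases}$$

Apply (6), (7) and (9) one step at a time. Given everything before the block, $F_w$ has probability at least

$$p_0\,e^{-\Phi(w)}(1-4D\ell^{-2})^{n_1(w)}(1-4De^{-3\ell})^{n_2(w)}\ge t^{-1+\varepsilon/4-o(1)},$$

where we have used (11). There are $t^{1-o(1)}$ disjoint blocks. The probability that no $F_w$ occurs is therefore at most $\exp(-t^{\varepsilon/4-o(1)})$.

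*4. Its effect.* Suppose that $\Omega$ and $F_w$ occur and that $\tau\ge s(w)$. We bound $\vec v^{\,T}\underline H_{s(w)}\vec v$ from (3).

By (10), the identity and the steps before the block contribute at most $2e^w/t$. A step of the block with $g_r\ge w-6\ell$ contributes at most $\ell^2e^{w-z}$. Any other step of the block contributes at most $e^{w-3\ell}$. By (11),

$$\vec v^{\,T}\underline H_{s(w)}\vec v\le e^w\Big(\frac2t+\frac1\ell+e^{-\ell}\Big)=o(e^w).$$

The numerator in (4) is at least $bp_0e^w$. Hence $y_{s(w)}>1$, and $\tau=s(w)\le t_1$. □

We now complete the proof of part 2. With probability tending to one, $\Omega$ occurs and $g_{\min(\tau,t)-1}<W$. The latter inequality is automatic if $g_{t-1}<W$, and follows from Lemma D.2 otherwise.

If $\tau\ge t$, then $\|\underline S_t\|\ge1/\|\underline H_t\|$. If $\tau<t$, then $y_\tau\ge1+t^{-2}$ on $\Omega$, and (2) gives

$$\vec u_\tau^{\,T}\underline S_t\vec u_\tau\le(1-y_\tau)\,\vec u_\tau^{\,T}\underline S_\tau\vec u_\tau\le-\frac{t^{-2}}{\|\underline H_\tau\|}.$$

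In both cases, (10) yields

$$\|\underline S_t\|\ge\frac{e^{-W}}{2t^5}>e^{-(1+2\varepsilon)\psi(t)} .$$

Replacing $\varepsilon$ by $\varepsilon/2$ gives the statement. □
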